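# Convex Neural Networks Beyond Bounded Rank: Polynomial-Size Lasso Models for Data That Exclude a Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci showed that training a two-layer network with weight decay is equivalent to a finite convex program. That program has polynomial size when the data have bounded rank, but it is always exponential in the rank. We replace bounded rank by a much weaker hypothesis. Call two features adjacent if they are both nonzero in some sample. If this graph excludes a fixed minor, for the data matrix or any matrix with the same Gram matrix, then for every fixed $\epsilon>0$ a constrained Lasso of polynomial size is within a factor $1+\epsilon$ of the global optimum. The hypothesis covers bounded rank, banded and planar data, and Gram matrices that are diagonal plus low rank. The program depends only on the inputs and reproduces the training predictions of every network exactly. The guarantee therefore holds for all labels, all nonnegative convex losses and all regularization strengths, with no condition number. For multilevel low rank data the size is also polynomial in $1/\epsilon$. With one level, the conic version of our construction is exact and contains the program of Ergen and Pilanci. Finally, we show that exactness cannot be retained on banded data unless P = NP, and that our exponent $O(1/\epsilon)$ for such data is optimal under the Exponential Time Hypothesis.

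## 1 Introduction

A convex reformulation makes the outcome of training independent of initialization and step sizes, and it certifies global optimality. To benefit from this computationally, the reformulation must be small. For two-layer networks with piecewise linear activations, the main theorem of Ergen and Pilanci [1, Theorem 2.1], which extends [2], gives an exact program with two blocks of variables for each of the $P$ activation patterns of a neuron. For $n$ samples of rank $r$ one has $P=O(n^r)$, but also $P\ge 2^r$.

Many simple data matrices have large rank. Examples are banded matrices, interpolation weights on a mesh, and low rank signals with orthogonal noise. Their patterns are numerous because a pattern describes a neuron on all samples at once. In this paper we describe the distribution of the neurons through local marginals, and obtain programs of polynomial size for all of these examples.

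### 1.1 Related work

For data of large rank, [1] gives a small exact program for spike-free matrices. It also gives a rank-$k$ approximation whose ratio $(1+LR\sigma_{k+1}/\beta)^2$ diverges as the regularization parameter $\beta$ tends to zero. Wang and Pilanci [3] solve classification exactly on orthogonally separable data, and within about $\sqrt{\pi/2}$ when the classes are negatively correlated. Both conditions involve the labels. They also show that ratio $\sqrt{84/83}$ is NP-hard in general. Kim and Pilanci [4] obtain ratio $O(\sqrt{\log n})$ for Gaussian data with $n$ proportional to the dimension. The completely positive program of [5] is compact, but its cone is intractable.

Discretization with consistent marginals gives linear programs for polynomial optimization of bounded treewidth [6], and for training networks with few parameters [7]. The errors there are additive and scale with the coefficients, so they give no relative guarantee that is uniform in $\beta$. Related continuous problems can be strongly NP-hard at treewidth two [8].

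Our proofs draw on several earlier ideas. Deleting a small random set of vertices is Baker's technique [9], which we use in the treedepth form of Dvořák and Sereni [10]. For signed quadratic objectives on sparse graphs, the optimum is known to dominate a constant fraction of the total interaction strength [11, 12]. We prove an analogue for the dual of the training problem. The elimination argument in Lemma B.2 is related to the study of inverses of matrices of small treedepth in [13]. Our lower bound combines spike functions, as in [14], with the grouping argument behind lower bounds for $k$-SUM [15].

### 1.2 Our contributions

- We construct a convex program of polynomial size and ratio $1+\epsilon$ for data that exclude a fixed minor (Theorem 2.1). It yields a deterministic polynomial-time approximation scheme that outputs at most $n$ neurons.
- For multilevel low rank data the size is polynomial in $1/\epsilon$ as well (Theorem 2.2). The exact program of [1] is the case of a tree with one level and one leaf.
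- We prove that on sparse data, neurons can be confined to prescribed sets of features without changing any training prediction, at a small relative cost in weight decay (Theorem 2.3).
- We sharpen the low rank approximation ratio of [1] for arbitrary data (Corollary 3.1).
- We prove matching lower bounds on the exponents for banded and multilevel data (Theorem 4.1).

**Table 1.** Sizes for fixed structural parameters. Every row includes matrices of rank $n$, for which $P=2^n$.

| Data | Size | Ratio | Result |
|---|---|---|---|
| Orthogonal groups, each of rank at most $r$ | $n^{O(r)}$ | $1$ | Theorem 2.2 |
| Gram matrix diagonal plus rank $r$ | $(n/\epsilon)^{O(r)}$ | $1+\epsilon$ | Theorem 2.2 |
| Multilevel ranks $r_1,\dots,r_h$ | $(n/\epsilon)^{O(\prod(r_l+1))}$ | $1+\epsilon$ | Theorem 2.2 |
| Gram matrix banded plus low rank | $(n/\epsilon)^{O(1/\epsilon)}$ | $1+\epsilon$ | Theorem 2.1 |
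| No $K_t$ minor | $n^{f(t,\epsilon)}$ | $1+\epsilon$ | Theorem 2.1 |

Here and below, all summands of a Gram matrix are positive semidefinite.

### 1.3 Notation

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$, and $n\ge2$. We write $X_S$ for its columns in $S$, $w_S$ for the restriction of a vector to $S$, and $X^+$ for the pseudoinverse. We identify $\mathbb R^S$ with the vectors supported on $S$. Unmarked norms are Euclidean, and $\pm\mathcal Q$ means $\mathcal Q\cup-\mathcal Q$. In statements about running time, all inputs are rational and time is counted in bit operations.

### 1.4 Preliminaries

Fix $\kappa\in\mathbb R$, and let $\phi(x)=x$ for $x\ge0$ and $\phi(x)=\kappa x$ for $x<0$. We study

$$
p^*=\inf_{\{w_j,\alpha_j\}_{j=1}^m}\ \mathcal L\Big(\sum_{j=1}^m\phi(Xw_j)\alpha_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big).\tag{1}
$$

Here $\beta>0$, and the labels are absorbed into a convex loss $\mathcal L:\mathbb R^n\to[0,\infty]$. Infinite values allow interpolation and hard-margin constraints. As in [1], the width is at least the threshold $m^*$ beyond which the value stops decreasing. We call $\frac12\sum_j(\|w_j\|^2+\alpha_j^2)$ the *penalty*.

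Let $\mathcal Q_X=\{\phi(Xw):\|w\|\le1\}$. The neural gauge of [1] and its dual are

$$
\gamma_X(z)=\inf\{t\ge0:z\in t\,\mathrm{Conv}(\pm\mathcal Q_X)\},\qquad
\Gamma_X(v)=\max_{\|w\|\le1}|v^T\phi(Xw)|.
$$

The next lemma collects standard facts.

**Lemma 1.1.**

(i) The least penalty of a network with output $z$ is $\gamma_X(z)$. When finite, it is attained with at most $n$ neurons. Hence $m\ge n$ always suffices, and $p^*=\inf_z\mathcal L(z)+\beta\gamma_X(z)$.

(ii) If $AA^T\preceq XX^T$, then $\gamma_X\le\gamma_A$. A neuron $w$ for $A$ is reproduced by the neuron $X^+Aw$ for $X$, whose norm is no larger.

We call $A$ a *factor* of $X$ if $AA^T=XX^T$. By (ii), all factors define the same training problem.

**Definition 1.1.** A *$\rho$-formulation* for $X$ consists of a cone $\mathcal K$, described by linear and second order cone constraints, and linear maps $z(\cdot)$ and $c(\cdot)$, such that:

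- **(F1)** $\gamma_X(z(\zeta))\le c(\zeta)$ for every $\zeta\in\mathcal K$.
- **(F2)** Every $q\in\pm\mathcal Q_X$ equals $z(\zeta)$ for some $\zeta\in\mathcal K$ with $c(\zeta)\le\rho$.

Its *size* is the number of variables and constraints. It is *linear* if all constraints are linear.

Taking nonnegative combinations in (F2), every network output $z$ is represented at cost at most $\rho\gamma_X(z)$. So for $\rho\ge1$, and for every $\mathcal L$ and $\beta$,

$$
p^*\ \le\ p_{\rm cvx}:=\inf_{\zeta\in\mathcal K}\ \mathcal L(z(\zeta))+\beta\,c(\zeta)\ \le\ \rho\,p^*.\tag{2}
$$

In this language, [1, Theorem 2.1] provides a $1$-formulation with $2P$ cones.

## 2 A polynomial-size convex program for two-layer neural networks

The *feature graph* $G(A)$ has one vertex for each column of $A$. Two columns are adjacent if some row is nonzero in both. Thus the support of each row is a clique. Our main result is the following.

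**Theorem 2.1.** *Let $0<\epsilon\le1$, and let $A$ be a factor of $X$.*

*(a) If $G(A)$ has no $K_t$ minor, then $X$ has a linear $(1+\epsilon)$-formulation of size at most $n^{f(t,\epsilon)}$, where $f$ depends only on $t$ and $\epsilon$.*

*(b) Suppose that, apart from at most $r$ arbitrary columns, the columns of $A$ are indexed by distinct points of $\mathbb Z^\nu$, and adjacent columns are at $\ell_\infty$ distance at most $b$. Then $X$ has a linear $(1+\epsilon)$-formulation of size $(n/\epsilon)^{O(\epsilon^{-\nu})}$. The implied constant depends only on $r,b,\nu$.*

*In both cases $p^*\le p_{\rm cvx}\le(1+\epsilon)p^*$ for all $\mathcal L$ and $\beta$. For fixed parameters, given $A$ and the indexing in (b), the formulation is computable in time polynomial in the size bound and the input length.*

A matrix of rank $r$ has a factor with $r$ columns, so it satisfies (a) with $t=r+1$. Part (a) also covers planar feature graphs and those of bounded treewidth. Part (b) covers multilinear interpolation weights on a grid of fixed dimension. With $\nu=1$ it covers Gram matrices that are banded plus low rank, since a banded positive semidefinite matrix has a banded Cholesky factor. A regularized bias adds one column, which increases $t$ or $r$ by at most one.

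The formulation comes with a map back to network weights.

**Proposition 2.1.** *From a rational point $\zeta$ of a linear formulation in Theorem 2.1 or 2.2, one can compute in polynomial time at most $n$ rational pairs $(\lambda_j,w_j)$ and signs such that the neurons $(\sqrt{\lambda_j}\,w_j,\pm\sqrt{\lambda_j})$ have output $z(\zeta)$ and penalty at most $c(\zeta)$.*

**Remark 2.1.** For the squared, absolute and hinge losses, and for interpolation and hard margins, (2) is a linear or convex quadratic program. It can therefore be solved exactly in polynomial time [16], which gives a polynomial-time approximation scheme for (1). By [3], no such scheme exists for unrestricted hard-margin ReLU training unless P = NP. Under that assumption, a minor-closed class of feature graphs admits a scheme for this problem if and only if it omits some graph.

The construction has two steps. Section 2.1 treats features arranged along a shallow tree, and Section 2.2 reduces the general case to that one. All proofs are in the appendix.

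### 2.1 The convex program for multilevel data

Let $r_1,\dots,r_h$ be positive integers. A *layout of profile* $(r_1,\dots,r_h)$ for $G(X)$ is a rooted tree with all leaves at level $h$, together with a partition of the features into possibly empty blocks $J_a$, one for each node $a$. We require that:

- the root, at level $0$, has an empty block;
- $|J_a|\le r_l$ for each node $a$ at level $l\ge1$;
- adjacent features lie on a common root-to-leaf path.

Keeping one leaf below each nonempty block, we may assume that there are at most $d$ leaves. Write $a^-$ for the parent of $a$, and $U_a$ for the union of the blocks from the root to $a$. Pairwise comparable nodes form a chain, so we can assign each sample $i$ to a leaf $a(i)$ with $\mathrm{supp}(x_i)\subseteq U_{a(i)}$.

The positive semidefinite multilevel low rank matrices of [17], with ranks $r_1,\dots,r_h$, are Gram matrices of data with such a layout. For example, if $Z$ has $r$ columns and $\Sigma$ is diagonal, then $[Z\ \ \Sigma]$ has profile $(r,1)$.

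Set

$$
\pi_l=\prod_{j=l}^h(r_j+1),\qquad \pi_{h+1}=1,\qquad D=\pi_1-1,\qquad g=\big\lceil\sqrt{d/\epsilon}\,\big\rceil.
$$

Consider the $N=n+d(2g+1)$ equations

$$
x_i^Tw=0\quad(1\le i\le n),\qquad w_j=k/g\quad(1\le j\le d,\ k=-g,\dots,g).\tag{3}
$$

We define finite sets $\Xi_a$ from the root downward. At the root, $\Xi_a$ contains only the empty vector. At level $l\ge1$, it contains each $\xi\in[-1,1]^{U_a}$ with two properties: $\xi_{U_{a^-}}\in\Xi_{a^-}$, and some solvable subsystem of (3) with at most $\pi_1-\pi_{l+1}$ equations forces $w_{U_a}=\xi$.

Each node $a$ now receives a family of polyhedra in $\mathbb R^{U_a}$, called its *states*.

- In the **linear version**, the states are the singletons $\{\xi\}$ with $\xi\in\Xi_a$.
- The **conic version** differs only at the leaves. The states of a leaf $a$ are the sets $\{\xi\}\times R$. Here $\xi\in\Xi_{a^-}$, and $R$ is a closed region of the arrangement in $\mathbb R^{J_a}$ defined by the nonconstant functions $y\mapsto x_i^T(\xi,y)$ with $a(i)=a$.

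States of different nodes are regarded as distinct. Each state $C$ of a non-root node restricts to a single state $C^-$ of the parent. On each state $C$ of $a(i)$, we have $\phi(x_i^Tw)=\theta_{C,i}\,x_i^Tw$ for a fixed slope $\theta_{C,i}\in\{1,\kappa\}$.

The root state has one variable $\lambda_0\ge0$. Each state $C$ of a non-root node $a$ has variables $\lambda_C,\tau_C\ge0$ and $u_C\in\mathbb R^{U_a}$. The constraints are

$$
\begin{gathered}
u_C\in\lambda_C\,C,\qquad \|(u_C)_{J_a}\|^2\le\lambda_C\tau_C,\\
\sum_{C\text{ state of }a:\ C^-=C'}\lambda_C=\lambda_{C'}\quad\text{for each non-root }a\text{ and each state }C'\text{ of }a^-.
\end{gathered}\tag{4}
$$

The first constraint means the linear description of $C$ with its right-hand sides multiplied by $\lambda_C$. The output and cost are

$$
z_i=\sum_{C\text{ state of }a(i)}\theta_{C,i}\,x_i^Tu_C,\qquad c=\frac12\Big(\lambda_0+\sum_C\tau_C\Big).\tag{5}
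$$

The formulation consists of two copies of (4). Their outputs are subtracted and their costs are added.

For a singleton state, the first line of (4) becomes $u_C=\lambda_C\xi$ and $\tau_C\ge\lambda_C\|\xi_{J_a}\|^2$. The linear version is therefore a weighted nonnegative Lasso with equality constraints.

**Theorem 2.2.** *Suppose that $G(X)$ has a layout of profile $(r_1,\dots,r_h)$. Both versions are $(1+\epsilon)$-formulations of size $O(hN^{D+2})$. Given the layout, the linear version is computable in time polynomial in this bound and the input length. If $h=1$, the conic version is exact and has size $O\big(d(n+d)(n+1)^{r_1}\big)$.*

**Remark 2.2.** Take $h=1$ and a single leaf. Its states are the activation cones of $X$. Minimizing $(\lambda_C+\tau_C)/2$ subject to $\|u_C\|^2\le\lambda_C\tau_C$ gives $\|u_C\|$. We thus recover the group Lasso of [1, Theorem 2.1].

The next example shows that our guarantees cannot be obtained by subsampling that group Lasso.

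**Example 2.1.** Let $\phi$ be the ReLU, and let the samples be $\pm e_1,\dots,\pm e_d$. There is a layout of profile $(1)$, so our program is exact with $4d$ leaf states in total.

Now fix any list of fewer than $e^{d/8}$ activation patterns. Each confines its neuron to a closed orthant. By Hoeffding's inequality, some $\sigma\in\{\pm1\}^d$ agrees with each listed orthant in at most $3d/4$ coordinates. The labels $y=\phi(X\sigma)$ can be interpolated with penalty $\sqrt d$. However, each listed neuron of unit norm satisfies

$$
0\le y^T\phi(Xw)=\sum_j(\sigma_jw_j)_+\le\sqrt{3d/4}.
$$

Since $y^Ty=d$, interpolation from the list requires penalty at least $\sqrt{4d/3}$.

### 2.2 Localizing neurons via convex duality

A graph is *$s$-degenerate* if its vertices can be ordered so that each has at most $s$ earlier neighbors. A *$\delta$-cover* is a list of vertex sets such that each vertex is missing from at most a $\delta$ fraction of them.

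**Theorem 2.3.** *Let $G(X)$ be $s$-degenerate, let $\mathcal S$ be a $\delta$-cover, and put $\Lambda_s=2^{s+1}(s+1)^2$. If $\Lambda_s\delta<1$, then*

$$
(1-\Lambda_s\delta)\,\mathrm{Conv}(\pm\mathcal Q_X)\ \subseteq\ \mathrm{Conv}\Big(\bigcup_{S\in\mathcal S}\pm\mathcal Q_{X_S}\Big).
$$

So any network can be replaced by one in which each neuron is supported on a member of $\mathcal S$. The training predictions are unchanged, and the penalty grows by a factor of at most $(1-\Lambda_s\delta)^{-1}$.

The difficulty is cancellation. The terms of $v^T\phi(Xw)$ can be arbitrarily larger than their sum, so the effect of deleting features cannot be bounded sample by sample. We use the fact that $\Gamma_X(v)$ bounds the sum from both sides, under every deletion. This lets us regroup the sum into local terms of total magnitude at most $(s+1)2^s\,\Gamma_X(v)$.

Theorem 2.1 then follows by choosing a cover whose members have bounded profile.

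## 3 Arbitrary data and other regularizers

Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $XX^T$. The approximation in [1, Theorem 3.1] sets the tail of this spectrum to zero. Theorem 2.2 allows us to flatten it instead.

**Corollary 3.1.** *For every $X$, $1\le k<n$ and $0<\epsilon\le1$, there is a constrained Lasso of size $(n/\epsilon)^{O(k)}$ whose value satisfies*

$$
p^*\le p_{\rm cvx}\le(1+\epsilon)\min\Big\{\frac{\sigma_{k+1}}{\sigma_n},\ 1+\frac{LR(\sigma_{k+1}-\sigma_n)}{\beta}\Big\}\,p^*.
$$

*The first term applies if $\sigma_n>0$. The second applies if $\mathcal L$ is $L$-Lipschitz, with $R=\max(1,|\kappa|)$.*

The second term never exceeds the square root of the ratio in [1], and the first does not involve $\beta$. The price is a larger constant in the exponent of the size.

Section 5 of [1] replaces $\|w_j\|$ in (1) by $\|w_j\|_p$. For the two polyhedral cases, our program is exact at every depth.

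**Corollary 3.2.** *Let $p\in\{1,\infty\}$, and suppose that $G(X)$ has a layout of profile $(r_1,\dots,r_h)$. Then the $\ell_p$ problem has an exact linear formulation of size $O(h(n+3d)^{D+2})$.*

## 4 Limits of polynomial-time convex formulations

We now show that neither the error in Theorem 2.1 nor the dependence of its exponent on $\epsilon$ can be removed. It suffices to consider cycles, which are planar and satisfy part (b) with $\nu=1$ and $b=2$.

**Theorem 4.1.** *Fix a rational $\kappa\ne1$. Consider the problem of computing a number in $[p^*,(1+\epsilon)p^*]$ when $\beta=1$, $\mathcal L(z)=|1-v^Tz|$, every sample has two nonzero entries, and $G(X)$ is a cycle. Let $|I|$ be the encoding length of $(X,v)$.*

*(i) Unless P = NP, no algorithm runs in time polynomial in $|I|$ and $1/\epsilon$.*

*Under the Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that:*

*(ii) For each fixed $\epsilon\le1/12$, no algorithm runs in time $O(|I|^{c/\epsilon})$.*

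*(iii) For each fixed profile with $D\ge5$, no algorithm runs in time $O((|I|/\epsilon)^{cD})$ on instances supplied with a layout of that profile.*

For this loss, a linear formulation turns (2) into a linear program. The same bounds, with a smaller $c$, therefore hold for the time needed to construct one. In particular, the exponent $O(1/\epsilon)$ for banded data and the exponent $O(D)$ in Theorem 2.2 are optimal up to constant factors.

## 5 Conclusion

Two-layer networks have convex formulations of polynomial size well beyond bounded rank. An excluded minor suffices if the penalty may grow by a factor $1+\epsilon$, and some such loss is necessary for efficient algorithms.

Our results are theoretical. The function $f(t,\epsilon)$ given by the proof grows very quickly, and its optimal order is open even for planar data. When the structure is hidden by a rotation, our algorithms need the factor as input. Finding such a factor efficiently is a natural next problem.

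# Appendix

## A Proof of Lemma 1.1

(i) By homogeneity, a network with output $z$ satisfies $\gamma_X(z)\le\sum_j|\alpha_j|\|w_j\|$. This sum is at most the penalty.

Conversely, suppose that $\gamma_X(z)<\infty$. By compactness, $z=\sum_j\lambda_jq_j$ with $q_j=\pm\phi(Xw_j)$, $\|w_j\|\le1$, $\lambda_j\ge0$ and $\sum_j\lambda_j=\gamma_X(z)$. Replace $\lambda$ by a basic optimal solution of

$$
\min\Big\{\sum_j\lambda_j:\ \sum_j\lambda_jq_j=z,\ \lambda\ge0\Big\}.
$$

It has at most $n$ nonzero entries. The neurons $(\sqrt{\lambda_j}w_j,\pm\sqrt{\lambda_j})$ have output $z$ and penalty at most $\gamma_X(z)$.

(ii) The range of $A$ lies in that of $X$, so $XX^+A=A$. Moreover,

$$
(X^+A)(X^+A)^T\preceq(X^+X)(X^+X)^T\preceq I.
$$

Hence $\|X^+Aw\|\le\|w\|$, and $\mathcal Q_A\subseteq\mathcal Q_X$. ∎

## B Proof of Theorem 2.2

Call a point of $[-1,1]^d$ a *corner* if it is the unique solution of a subsystem of (3). We first round a neuron to corners with no error in its output.

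**Lemma B.1.** *For every $w\in[-1,1]^d$ there is a random corner $w'$ with*

$$
\mathbb E\,\phi(Xw')=\phi(Xw),\qquad \mathbb E\|w'\|^2\le\|w\|^2+\frac d{4g^2}.
$$

*Proof.* Choose signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_ix_i^Tw\ge0$. Take a closed grid cube of side $1/g$ in $[-1,1]^d$ that contains $w$, and intersect it with the halfspaces $\varsigma_ix_i^Tw'\ge0$. The result is a polytope containing $w$. Its extreme points are corners, and $w'\mapsto\phi(Xw')$ is linear on it.

Write $w$ as the mean of a random extreme point $w'$. Linearity gives the first claim. Each $w'_j$ lies in an interval of length $1/g$, so its variance is at most $1/(4g^2)$. This gives the second claim. ∎

There may be exponentially many corners, but they have few restrictions to any one path.

**Lemma B.2.** *If $w$ is a corner, then $w_{U_a}\in\Xi_a$ for every node $a$.*

*Proof.* Consider the normal vectors of the equations in (3) that $w$ satisfies. They span $\mathbb R^d$. Assign each normal to a leaf $a$ such that $U_a$ contains its support. Call a vector *$k$-short* if it is a linear combination of at most $k$ normals.

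For a node $a$, let $W_a$ be the span of the normals assigned to leaves in its subtree, and let $Y_a=W_a\cap\mathbb R^{U_a}$. Let $T_a$ be the union of the blocks in this subtree, including $J_a$. Vectors in $W_a$ are supported on $U_a\cup T_a$. All normals assigned outside the subtree vanish on $T_a$.

*Step 1: at level $l\ge1$, the space $Y_a$ is spanned by $\pi_{l+1}$-short vectors.*

At a leaf, $Y_a=W_a$ and the claim is clear. Let $a$ be an internal node. Write $y\in Y_a$ as $\sum_b y_b$, where $b$ ranges over the children and $y_b\in W_b$. Only $y_b$ can be nonzero on $T_b$, and $y$ vanishes there, so $y_b$ also vanishes there. Therefore

$$
Y_a=\sum_b\{y\in Y_b:\ y_{J_b}=0\}.
$$

By induction, $Y_b$ has a spanning set of $\pi_{l+2}$-short vectors. Choose at most $r_{l+1}$ of them whose restrictions to $J_b$ form a basis of the span of all the restrictions. Use these to eliminate the coordinates in $J_b$ from each remaining vector. The resulting vectors span $\{y\in Y_b:y_{J_b}=0\}$. Each involves at most $(r_{l+1}+1)\pi_{l+2}=\pi_{l+1}$ normals.

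*Step 2: restriction to $J_a$ maps $Y_a$ onto $\mathbb R^{J_a}$.*

For $j\in J_a$, write $e_j=y+y'$, where $y\in W_a$ and $y'$ is spanned by normals assigned outside the subtree. Then $y$ agrees with $e_j$ on $T_a$. Hence $y\in Y_a$ and $y_{J_a}=e_j$.

*Step 3: counting equations.*

Let $a$ have level $l$. For the node $b$ at level $j$ on the path to $a$, where $1\le j\le l$, Steps 1 and 2 provide $|J_b|$ vectors in $Y_b$ that are $\pi_{j+1}$-short and restrict to a basis of $\mathbb R^{J_b}$. Together these vectors form a block triangular basis of $\mathbb R^{U_a}$. The number of normals involved is at most

$$
\sum_{j=1}^lr_j\pi_{j+1}=\sum_{j=1}^l(\pi_j-\pi_{j+1})=\pi_1-\pi_{l+1}.
$$

Any solution of the corresponding equations has the same inner products with this basis as $w$, so it agrees with $w$ on $U_a$. The remaining condition, $w_{U_{a^-}}\in\Xi_{a^-}$, holds by induction from the root. ∎

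**Verification of (F1).** Since $\gamma_X$ is even and subadditive, it suffices to treat one copy of (4). If $\lambda_C=0$, then $u_C=0$: the first constraint makes it vanish on $U_{a^-}$, and the second on $J_a$. In particular, $\lambda_0=0$ implies $z=0$.

Suppose that $\lambda_0>0$. Select one state at every node, working downward. Given the state $C'$ of the parent, select a state $C$ with $C^-=C'$ with probability $\lambda_C/\lambda_{C'}$. By (4) this is a probability distribution, and $C$ is selected with overall probability $\lambda_C/\lambda_0$.

The states of internal nodes are singletons. The selected points $u_C/\lambda_C\in C$ are therefore compatible, and they define a random vector $w\in\mathbb R^d$. By (4) and (5),

$$
z=\lambda_0\,\mathbb E\,\phi(Xw),\qquad \lambda_0\,\mathbb E\|w\|^2\le\sum_C\tau_C.
$$

Consequently,

$$
\gamma_X(z)\le\lambda_0\,\mathbb E\|w\|\le\frac{\lambda_0}2\big(1+\mathbb E\|w\|^2\big)\le c.
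$$

**Verification of (F2).** Call $w$ *admissible* if $w_{U_a}$ lies in a state of $a$ for every node $a$. For such a vector, select one containing state at each node. Set $\lambda_0=1$, and on the other selected states set $\lambda_C=1$, $u_C=w_{U_a}$ and $\tau_C=\|w_{J_a}\|^2$. Set all remaining variables to zero. This point satisfies (4), with output $\phi(Xw)$ and cost $(1+\|w\|^2)/2$.

By Lemma B.2, corners are admissible in both versions. If $\|w\|\le1$, averaging over the random corner of Lemma B.1 represents $\phi(Xw)$ at cost at most $1+d/(8g^2)\le1+\epsilon$. The second copy represents $-\phi(Xw)$.

In the conic version with $h=1$, every $w$ is admissible. No rounding is needed, and the cost is at most $1$.

**Size.** Counting subsystems gives $|\Xi_a|\le N^{\pi_1-\pi_{l+1}}\le N^D$ at level $l$. In the conic version, the parent of a leaf has at most $N^{D-r_h}$ states. Each gives at most $(n+1)^{r_h}\le N^{r_h}$ regions. Thus every node has at most $N^D$ states.

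There are at most $hd+1$ nodes, and each state needs $O(n+d)$ variables and constraints. Each non-root node also has at most $N^D$ equations in the second line of (4). This gives the bound $O(hN^{D+2})$. When $h=1$, each of the at most $d$ leaves has at most $(n+1)^{r_1}$ conic states, which gives the second bound.

The sets $\Xi_a$ are computed by Gaussian elimination on each subsystem. ∎

## C Proof of Theorem 2.3

Both sides of the inclusion are compact and convex. Comparing support functions, it suffices to prove that for every $v$,

$$
\max_{S\in\mathcal S}\Gamma_{X_S}(v)\ge(1-\Lambda_s\delta)\,\Gamma,\qquad\text{where }\Gamma=\Gamma_X(v).\tag{6}
$$

Choose $w$ in the unit ball with $|v^T\phi(Xw)|=\Gamma$. For $\sigma\in\{\pm1\}^d$, obtain $w^\sigma$ from $w$ by setting to zero the coordinates with $\sigma_j=-1$. Define

$$
F(\sigma)=v^T\phi(Xw^\sigma).
$$

Then $|F(\mathbf 1)|=\Gamma$. Since $\|w^\sigma\|\le1$, we also have $|F(\sigma)|\le\Gamma$ for all $\sigma$.

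The term of sample $i$ depends only on the signs in $\mathrm{supp}(x_i)$. Hence every monomial in the multilinear expansion of $F$ is supported on a clique. Order the features so that the set $N_j$ of earlier neighbors of $j$ has at most $s$ elements. Grouping the monomials by their last variable gives

$$
F(\sigma)=F_0+\sum_{j=1}^d\sigma_jF_j(\sigma_{N_j}),\tag{7}
$$

where $F_0$ is a constant. Let $\mu_j$ be the mean of $|F_j|$ under uniform signs.

We claim that $\sum_{j\in B}\mu_j\le\Gamma$ for every independent set $B$. Use the convention $\mathrm{sign}(0)=1$, and generate the signs in order as follows. If $j\notin B$, draw a fresh uniform sign. If $j\in B$, set

$$
\sigma_j=\mathrm{sign}(F_0)\,\mathrm{sign}\big(F_j(\sigma_{N_j})\big).
$$

For $j\notin B$, the sign $\sigma_j$ is independent of all earlier signs, so the $j$th term of (7) has mean zero. For $j\in B$, the set $N_j$ is disjoint from $B$, so $\sigma_{N_j}$ is uniform and the term has mean $\mathrm{sign}(F_0)\mu_j$. Thus

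$$
\Gamma\ge|\mathbb E F|=|F_0|+\sum_{j\in B}\mu_j,
$$

which proves the claim.

Greedy coloring partitions the features into $s+1$ independent sets. Also $\max|F_j|\le2^s\mu_j$, because $F_j$ has at most $s$ arguments. Hence

$$
\sum_j\max|F_j|\le(s+1)2^s\,\Gamma.\tag{8}
$$

Finally, draw $S$ uniformly from $\mathcal S$, and let $\sigma^S$ equal $+1$ exactly on $S$. The $j$th term of (7) can differ between $\mathbf 1$ and $\sigma^S$ only if $\{j\}\cup N_j\not\subseteq S$. This event has probability at most $(s+1)\delta$. By (8),

$$
\mathbb E\,|F(\mathbf 1)-F(\sigma^S)|\le2(s+1)\delta\sum_j\max|F_j|\le\Lambda_s\delta\,\Gamma.
$$

So some $S$ satisfies $\Gamma_{X_S}(v)\ge|F(\sigma^S)|\ge(1-\Lambda_s\delta)\Gamma$, which is (6). ∎

## D Proof of Theorem 2.1

We use three published facts.

1. Graphs with no $K_t$ minor are $s$-degenerate, with $s$ depending only on $t$ [18].
2. For all $t$ and $k\ge2$ there is an $\omega$ with the following property. The vertices of any graph with no $K_t$ minor can be partitioned into $k$ parts so that deleting any one part leaves treewidth at most $\omega$ [19]. For fixed $t$ and $k$, such a partition can be found in polynomial time [20].
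3. For fixed $\omega$, a tree decomposition of width at most $\omega$ can be found in polynomial time if one exists [21]. Completing its bags gives a chordal supergraph with clique number at most $\omega+1$.

The next lemma is a coarse form of a result in [10]. We include a proof to make the cover explicit.

**Lemma D.1.** *Fix integers $\omega\ge0$ and $q\ge2$. Define $\ell_0=1$ and $\ell_\omega+1=(\ell_{\omega-1}+1)^q$. Every chordal graph $H$ with clique number at most $\omega+1$ has an $(\omega/q)$-cover by $q^\omega$ sets, each inducing a graph with no path on more than $\ell_\omega$ vertices. The cover is computable in polynomial time.*

*Proof.* For $\omega=0$, take the whole vertex set. For $\omega\ge1$, choose a root in each component, and let $L_i$ consist of the vertices at distance $i$ from their root. We need two observations.

First, if two vertices of $L_i$ are joined by a path whose interior lies in later layers, then they are adjacent. Otherwise, a shortest such path and a shortest connecting path through earlier layers would form a chordless cycle of length at least four.

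Second, every clique in $L_i$ has at most $\omega$ vertices. This is clear for $i=0$. For $i\ge1$, contracting the earlier layers of its component extends the clique by one vertex. But $H$ has treewidth at most $\omega$, so it has no $K_{\omega+2}$ minor.

Apply induction to the disjoint union $H'$ of the graphs $H[L_i]$. For each set $S'$ in its cover and each residue $j$ modulo $q$, list

$$
S=S'\setminus\bigcup_{i\equiv j\ (\mathrm{mod}\ q)}L_i.
$$

Each vertex is missing from at most a fraction $(\omega-1)/q+1/q$ of these sets.

A path in $H[S]$ meets fewer than $q$ layers. By the first observation, its vertices in the earliest of these layers, taken in order, form a path in $H'[S']$. So there are at most $\ell_{\omega-1}$ of them. Removing them leaves at most $\ell_{\omega-1}+1$ paths, each meeting fewer layers.

Let $p_k$ be the largest number of vertices on a path in $H[S]$ that meets at most $k$ layers. We have shown that $p_k+1\le(\ell_{\omega-1}+1)(p_{k-1}+1)$, with $p_0=0$. Hence $p_q\le\ell_\omega$. ∎

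By Lemma 1.1(ii), we may assume that $X=A$, and we delete all zero columns. Row supports are cliques, so $d\le(t-1)n$ in case (a), and $d\le r+(b+1)^\nu n$ in case (b). We may take $r$ and $b$ to be positive integers.

In case (a), the graph is $s$-degenerate by Fact 1. In case (b), placing the exceptional columns first shows this for $s=r+(2b+1)^\nu$. In both cases put $\delta=\epsilon/(3\Lambda_s)$.

**The cover in case (a).** Apply Fact 2 with $k=\lceil2/\delta\rceil$. For each of the $k$ graphs obtained by deleting one part, apply Fact 3 and Lemma D.1 with $q=\max(2,\lceil2\omega/\delta\rceil)$. The resulting $kq^\omega$ sets form a $\delta$-cover, since $1/k+\omega/q\le\delta$.

A depth-first search forest of each induced subgraph has at most $\ell_\omega$ levels, and every edge joins an ancestor to a descendant. Adding a root and padding with empty blocks gives a layout of profile $(1,\dots,1)$ with $h=\ell_\omega$. Both $D=2^{\ell_\omega}-1$ and the number of sets depend only on $t$ and $\epsilon$.

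**The cover in case (b).** Let $q=\lceil\nu/\delta\rceil$. For each residue $j$ modulo $q$, delete every lattice point $y$ having a coordinate with $\lfloor y_i/b\rfloor\equiv j\pmod q$. Keep all exceptional columns. Each point is deleted for at most $\nu$ residues, so the $q$ remaining sets form a $\delta$-cover.

Points on opposite sides of a deleted slab are at distance at least $b+1$. Hence, apart from the exceptional columns, each induced subgraph splits into components with at most $(qb)^\nu$ vertices. This gives a layout of profile $(r,(qb)^\nu)$, for which $D=O(\epsilon^{-\nu})$.

**The formulation.** For each nonempty $S$ in the cover, take the linear $(1+\epsilon/3)$-formulation for $X_S$ from Theorem 2.2. Form the product of these cones, and add their outputs and their costs.

Property (F1) follows from $\gamma_X\le\gamma_{X_S}$ and subadditivity. For (F2), Theorem 2.3 writes every point of $\pm\mathcal Q_X$ as $(1-\epsilon/3)^{-1}$ times a convex combination of points in the sets $\pm\mathcal Q_{X_S}$. It is therefore represented at cost at most

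$$
\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon.
$$

The bounds on size and time follow from Theorem 2.2, and the bound on $p_{\rm cvx}$ follows from (2). ∎

## E Proof of Proposition 2.1

Treat each copy of (4) separately. While $\lambda_0>0$, select compatible states of positive weight from the root downward. The equations in (4) guarantee that this is possible. The selected states define a rational vector $w$. Record $w$ together with the smallest selected weight, and subtract that weight from every selected state.

Each step preserves the equations and makes at least one more weight zero. All weights keep a common denominator. The procedure thus ends in polynomial time.

Extend the vectors by zeros, and apply Lemma 1.1(ii) if a factor was used. Collecting the records from all copies, we obtain

$$
z(\zeta)=\sum_j\pm\lambda_j\phi(Xw_j),\qquad \sum_j\frac{\lambda_j}2\big(1+\|w_j\|^2\big)\le c(\zeta).
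$$

Minimize the second sum over $\lambda\ge0$, subject to the first equation. A basic optimal solution has at most $n$ nonzero entries. Its value is the penalty of the stated neurons. ∎

## F Proofs of Corollaries 3.1 and 3.2

**Corollary 3.1.** By Lemma 1.1(ii), we may assume that $X=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $U$ orthogonal. Let

$$
\hat X=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_k,\sigma_n,\dots,\sigma_n).
$$

Then $\hat X\hat X^T=ZZ^T+\sigma_n^2I$ for a matrix $Z$ with $k$ columns. The factor $[Z\ \ \sigma_nI]$ has profile $(k,1)$, so $D=2k+1$. Let $\hat p$ be the optimum for $\hat X$. Theorem 2.2 gives a program of the stated size with $\hat p\le p_{\rm cvx}\le(1+\epsilon)\hat p$. Since $\hat X\hat X^T\preceq XX^T$, we also have $p^*\le\hat p$.

If $\sigma_n>0$, put $\chi=\sigma_{k+1}/\sigma_n$. Then $XX^T\preceq\chi^2\hat X\hat X^T$. This implies $\gamma_{\hat X}\le\chi\gamma_X$, and so $\hat p\le\chi p^*$.

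For the other bound, apply the weights of any network to $\hat X$ in place of $X$. The output moves by at most

$$
R(\sigma_{k+1}-\sigma_n)\sum_j|\alpha_j|\|w_j\|.
$$

The sum is at most the objective value divided by $\beta$. Hence $\hat p\le\big(1+LR(\sigma_{k+1}-\sigma_n)/\beta\big)p^*$. ∎

**Corollary 3.2.** Define $\mathcal Q_X$ and $\gamma_X$ using the $\ell_p$ ball. The proof of Lemma 1.1(i) is unchanged. Use the linear version with $g=1$, and change the cost of each copy as follows. For $p=\infty$, the cost is $\lambda_0$. For $p=1$, each state $C=\{\xi\}$ of a node $a$ contributes $\lambda_C\|\xi_{J_a}\|_1$.

In either case the cost is at least $\lambda_0\mathbb E\|w\|_p$ for the random vector of Appendix B, which proves (F1). For (F2), use Lemma B.1. When $p=\infty$, the resulting cost is $1$. When $p=1$, it is $\mathbb E\|w'\|_1=\|w\|_1$, because $\mathbb Ew'=w$ and the $\ell_1$ norm is linear on each grid cube. ∎

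## G Proof of Theorem 4.1

Let $\ell\ge3$ and $M\ge1$ be integers, and let $A_1,\dots,A_\ell$ be nonempty sets of integers in $[-M,M]$. We encode the question of whether there are $a_j\in A_j$ with $\sum_ja_j=0$.

**Construction.** Put $\xi=1/(24\ell^3M^2)$ and $\eta=\xi/(4\ell)$. For $w\in\mathbb R^\ell$, with the convention $w_0=w_\ell$, define

$$
\psi_j(w)=\sum_{a\in A_j}\Big(|w_{j-1}|-\frac{|w_j-(1+\xi a)w_{j-1}|}{\eta}\Big)_+,\qquad \psi=\sum_{j=1}^\ell\psi_j.
$$

We have the identities

$$
\Big(|x|-\frac{|y|}\eta\Big)_+=\frac{|y+\eta x|-2|y|+|y-\eta x|}{2\eta},\qquad |x|=\frac{\phi(x)+\phi(-x)}{1-\kappa}.
$$

They express $\psi(w)$ as $v^T\phi(Xw)$, with rational $v$ and $6\sum_j|A_j|$ rational samples. Each sample is supported on two consecutive features, so $G(X)$ is the $\ell$-cycle.

The summand for $a$ is positive exactly when $w_{j-1}\ne0$ and $|w_j/w_{j-1}-1-\xi a|<\eta$. These intervals are disjoint for different $a$. Hence $0\le\psi_j(w)\le|w_{j-1}|$.

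**A zero sum exists.** Take $w_j=1+\xi(a_1+\dots+a_j)$, so that $w_0=w_\ell=1$. Put $\tau=1/(24\ell)$. Then $|w_j-1|\le\xi\ell M\le\tau$, and

$$
\frac{|w_j-(1+\xi a_j)w_{j-1}|}\eta=\frac{\xi|a_j|\,|w_{j-1}-1|}\eta\le4\ell^2M^2\xi=4\tau.
$$

Therefore

$$
\Gamma_X(v)\ge\frac{\ell(1-5\tau)}{\sqrt\ell\,(1+\tau)}\ge\sqrt\ell\,(1-6\tau)=\sqrt\ell\,\Big(1-\frac1{4\ell}\Big).\tag{9}
$$

**No zero sum exists.** Suppose that $\psi_j(w)>0$ for every $j$. Then $w_j/w_{j-1}=1+t_j$, where $|t_j-\xi a_j|<\eta$ for some $a_j\in A_j$. In particular, $|t_j|\le2\xi M\le1/2$.

The ratios multiply to one around the cycle, so $\sum_j\log(1+t_j)=0$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$
\Big|\sum_jt_j\Big|\le4\ell\xi^2M^2\le\frac\xi6.
$$

It follows that $|\sum_ja_j|<1/6+1/4<1$. The sum is an integer, so it is zero, a contradiction.

Thus for every $w$ at least one $\psi_j$ vanishes. By the Cauchy–Schwarz inequality,

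$$
\Gamma_X(v)\le\sqrt{\ell-1}\le\sqrt\ell\,\Big(1-\frac1{2\ell}\Big).\tag{10}
$$

**The gap in the training problem.** For the stated loss,

$$
p^*=\min_{t\ge0}\ \big(1-t\,\Gamma_X(v)\big)_++t=\min\{1,\,1/\Gamma_X(v)\}.
$$

The final bounds in (9) and (10) both exceed $1$, and their ratio exceeds $1+1/(4\ell)$. An approximation with $\epsilon\le1/(4\ell)$ therefore decides whether a zero sum exists.

**Reduction from Subset Sum.** Take an instance with $k$ numbers of $O(k)$ bits. This problem is NP-hard. Under ETH it has no $O(2^{c_0k})$-time algorithm, for some $c_0>0$. The latter follows from the sparsification lemma [22] and the standard reduction from 3-SAT, which uses two numbers for each variable and each clause.

Split the numbers evenly into $\ell$ groups. Let $A_j$ be the set of subset sums of group $j$, and subtract the target from every element of $A_1$. A zero sum exists exactly when the instance is solvable. For $\ell\le k$, the training instance has length $|I|\le2^{k/\ell}\mathrm{poly}(k)$, and it can be written down in that time. We may assume that $c_0\le1$, and we set $c=c_0/9$.

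For (i), take $\ell=k$ and $\epsilon=1/(4k)$. The reduction then runs in polynomial time.

For (ii), take $\ell=\lfloor1/(4\epsilon)\rfloor$, so that $\ell\ge3$ and $\ell\ge1/(8\epsilon)$. Time $O(|I|^{c/\epsilon})$ is then at most $2^{8ck}\mathrm{poly}(k)$.

For (iii), take $\ell=r_1\pi_2\ge(D+1)/2\ge3$ and $\epsilon=1/(4\ell)$. Deleting $r_1$ equally spaced vertices of the cycle leaves paths on $\pi_2-1$ vertices. In general, deleting $r_l$ suitable vertices from a path on $\pi_l-1$ vertices leaves paths on $\pi_{l+1}-1$ vertices. This produces a layout of the required profile. Time $O((|I|/\epsilon)^{cD})$ is then at most $2^{2ck}\mathrm{poly}(k)$.

In (ii) and (iii), if the assumed exponent of $|I|$ is at least $1$, these bounds also cover the time to write the instance, and ETH is contradicted. An exponent below $1$ is impossible outright. Indeed, for $v=0$ we have $p^*=1$, while giving any single coordinate of $v$ a sufficiently large constant value makes $p^*<1/2$ on these samples. A correct algorithm must therefore inspect every coordinate of $v$ on instances made of many samples with entries of bounded length. ∎
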